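# The Length of Monotone Programs for the Least Element Solution of a Z-Matrix Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-stepping for a linear complementarity system solves many problems with the same Z-matrix $A$. We ask how short a fixed program can be that returns the exact least element solution for every feasible right-hand side. The program must be monotone: it may form linear functions of the data, nonnegative combinations of earlier results, and maxima. Its length is the number of maxima.

Let $A$ have a positive diagonal and a symmetric zero pattern, and let $\tau(A)$ be the number of its irreducible principal M-submatrices. We show that length $\tau(A)$ suffices. This length is exactly optimal for every irreducible tridiagonal M-matrix, and optimal within a factor $3n^4$ for almost every dense Z-matrix of order $n$. For every connected sparsity pattern, some M-matrix with that pattern needs length $\tau(A)^c$, where $c>0$ is an absolute constant. On a square five-point grid, every M-matrix needs length $2^{\Theta(n)}$, whatever the values of its nonzero entries.

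**Key Words:** linear complementarity problem; Z-matrix; least element solution; finite termination; monotone computation; lower bound

**Mathematics Subject Classification (2020):** 90C33; 68Q17

## 1 Introduction

Consider the differential linear complementarity system

$$\dot x=Qx+Cy+f(t),\qquad 0\le y\perp Ay+Bx+g(t)\ge 0, \tag{1.1}$$

in which $A\in\mathbb R^{n\times n}$ is a Z-matrix, that is, has nonpositive off-diagonal entries. A time-stepping method for (1.1) repeatedly meets the problem

$$y\ge0,\qquad Ay+q\ge0,\qquad y^T(Ay+q)=0, \tag{1.2}$$

with the same $A$ and a changing $q$. Let $\mathcal K$ be the cone of all $q$ for which the inequalities in (1.2) are feasible. For $q\in\mathcal K$ the feasible set has a least element $y(q)$, and it solves (1.2) [8].

The generalized Newton method of Chen and Xiang [7] evaluates $y(q)$ in every iteration. Sun and Yang [16] identified this evaluation as a costly step and allowed it to be inexact. They also characterized $y(q)$ as the only solution whose support indexes an M-submatrix. The methods of [6, 16] find $y(q)$ with at most $n+1$ linear solves, on index sets that depend on $q$.

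Since $A$ never changes, one may hope to process it once and obtain a short, fixed sequence of operations that is exact for all $q$. We study sequences of the following kind. A *monotone program* of length $s$ computes

$$v_k=\max\{L_k,L_k'\},\qquad k=1,\dots,s, \tag{1.3}$$

and returns $Y_1,\dots,Y_n$. Each of $L_k$, $L_k'$ and $Y_i$ is a *combination*

$$b_0+b^Tq+\sum_j\lambda_jv_j,\qquad \lambda_j\ge0, \tag{1.4}$$

of the data and of values already computed. The real coefficients may depend on $A$ in any way, and $b_0$ and $b$ have no sign restriction. Let $\mu(A)$ be the least length of a monotone program with $Y(q)=y(q)$ for all $q\in\mathcal K$. Our question is what determines $\mu(A)$.

Any fixed number of projected Jacobi or Gauss–Seidel sweeps is a monotone program. So is the Brennan–Schwartz method for tridiagonal M-matrices [4], which is exact under a condition on the shape of the solution [12]. Le Floc'h [15] proved that two such sweeps are exact when the zeros of the solution form an interval, and gave an example in which they fail.

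In other terminology, (1.3) is an input-convex network [1] with maxout units. Jerrum and Snir [13] proved lower bounds for programs that use only sums and maxima. Hertrich and Loho [10] bounded the size of input-convex networks from below by extension complexity. Their bound is at most linear here, because $y_i(q)$ is the value of a linear program with $2n$ inequalities. The closest work is that of Hertrich and Stargalla [11]. They allow positive scalar multiplications and prove exponential lower bounds for two particular functions, the maximum weights of a directed spanning tree and of a bipartite perfect matching. These results do not determine $\mu(A)$ for a given matrix or sparsity pattern.

Throughout, $A$ has a positive diagonal and a symmetric zero pattern. Let $\tau(A)$ be the number of irreducible principal submatrices of $A$ that are M-matrices, including those of order one. We first deduce from the characterization in [16] that

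$$\mu(A)\le\tau(A)$$

(Theorem 2.1). We then prove four converses.

1. For every irreducible tridiagonal M-matrix, $\mu(A)=\tau(A)=n(n+1)/2$ (Theorem 2.2).
2. If the $n^2$ entries of $A$ are algebraically independent, then $\mu(A)\ge\tau(A)/(3n^4)$ (Theorem 3.1). Here $A$ need not be an M-matrix.
3. For every M-matrix whose graph is a square grid, $\mu(A)=2^{\Theta(n)}$ (Corollary 3.1). No genericity is assumed.
4. Every connected graph is the graph of a symmetric M-matrix with $\mu(A)\ge\tau(A)^c$, where $c>0$ is absolute (Theorem 3.3).

The last result classifies sparsity patterns. A family of connected graphs admits monotone programs of polynomial length for all its M-matrices if and only if its members have polynomially many connected vertex sets.

Subsection 1.1 fixes notation and proves two lemmas. Section 2 contains the upper bound and the tridiagonal case, and Section 3 the other lower bounds. Section 4 gives examples, and Section 5 states what remains open.

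### 1.1 Notation and preliminary lemmas

We write $e_j$ for the $j$th unit column vector. M-matrices are nonsingular. Their principal submatrices are M-matrices, their inverses are nonnegative, and the inverse of an irreducible M-matrix is positive [3].

The graph of $A$ has an edge $ij$ when $i\ne j$ and $a_{ij}\neq0$. A *block* is a nonempty connected vertex set $S$ such that $A_{SS}$ is an M-matrix. Thus $\tau(A)$ counts the blocks. Let $\partial S$ be the set of vertices outside $S$ that have a neighbor in $S$, and put

$$\mathcal C_S=\operatorname{cone}\big(\{e_j: j\notin S\}\cup\{-Ae_j: j\notin\partial S\}\big).$$

**Lemma 1.1.** *For every block $S$, the cone $\mathcal C_S$ has nonempty interior and lies in $\mathcal K$. Moreover, $y(q)_S=-A_{SS}^{-1}q_S$ for $q\in\mathcal C_S$.*

*Proof.* The vectors $e_j$ $(j\notin S)$ and $-Ae_j$ $(j\in S)$ form a basis, so the interior is nonempty. Write $q\in\mathcal C_S$ as $w-Ax$ with $w,x\ge0$, $w_S=0$ and $x_{\partial S}=0$. Then $x$ is feasible, so $y(q)\le x$, and $q_S=-A_{SS}x_S$. Every feasible $y$ satisfies $A_{SS}y_S\ge-q_S$, and hence $y_S\ge x_S$. □

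Dividing all constants $b_0$ of a correct program by $\rho>0$ gives a program for $y(\rho q)/\rho=y(q)$. Letting $\rho\to\infty$, we may and do assume that all $b_0$ vanish. Every function in the program is then convex, piecewise linear and positively homogeneous on $\mathbb R^n$.

**Lemma 1.2.** *Let $S$ be a block.*

*(i) If a combination (1.4) is linear on $\mathcal C_S$, then so is every $v_j$ with $\lambda_j>0$.*

*(ii) If $v_k$ is linear on $\mathcal C_S$, then one of $L_k,L_k'$ equals $v_k$ on all of $\mathcal C_S$.*

*Proof.* (i) On $\mathcal C_S$, the convex function $\lambda_jv_j$ is a linear function minus a convex one. It is therefore affine there, and it vanishes at the origin.

(ii) Suppose, say, that $L_k=v_k$ at an interior point of $\mathcal C_S$. On $\mathcal C_S$ the function $v_k-L_k$ is concave and nonnegative. Since it has an interior zero, it vanishes identically. □

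## 2 An upper bound and its exactness for tridiagonal matrices

This section constructs a program with one maximum per block, and shows that no maximum can be saved in the tridiagonal case.

### 2.1 A program of length $\tau(A)$

We use the following part of [16, Theorem 2.1]: if $A$ is a Z-matrix with positive diagonal and $y(q)\ne0$, then the principal submatrix on the support of $y(q)$ is an M-matrix.

**Theorem 2.1.** *We have $n\le\mu(A)\le\tau(A)$.*

*Proof.* Let $q\in\mathcal K$ and $y=y(q)$. For a block $S$ with smallest element $i$, put

$$\eta_S=\Big[A_{SS}^{-1}\Big(-q_S-\sum_{j<i}A_{Sj}\,y_j\Big)\Big]_i .$$

We claim that

$$y_i=\max\big(\{0\}\cup\{\eta_S: S\text{ a block},\ \min S=i\}\big). \tag{2.1}$$

Feasibility and the signs of $A$ give

$$A_{SS}y_S\ge-q_S-\sum_{j<i}A_{Sj}y_j, \tag{2.2}$$

so $y_i\ge\eta_S$. If $y_i>0$, let $S$ be the connected component of $i$ in $\{j\ge i:y_j>0\}$. It is a block by the result just quoted. Complementarity gives equality in (2.2), and (2.1) follows.

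The coefficients of $y_1,\dots,y_{i-1}$ in $\eta_S$ are nonnegative. Evaluating (2.1) for $i=1,\dots,n$ is thus a monotone program of length $\tau(A)$.

If a program has length less than $n$, then $c^TY$ is linear for some $c\ne0$. This function vanishes on $\mathbb R^n_+$, hence everywhere. But $y(-Ae_j)=e_j$, so $c_j=0$ for all $j$, a contradiction. □

### 2.2 Tridiagonal M-matrices

Let $A$ be an irreducible tridiagonal M-matrix. Its blocks are the $n(n+1)/2$ intervals of $\{1,\dots,n\}$.

**Lemma 2.1.** *If $S$ and $T$ are distinct intervals, then $\mathbb R^n_+\subseteq\mathcal C_S+\mathcal C_T$.*

*Proof.* It suffices to show that $e_k\in\mathcal C_S+\mathcal C_T$ for $k\in S\cap T$. Reversing the indices and exchanging $S$ and $T$ if necessary, assume that $r=\max S<\max T$.

Let $U=\{k+1,\dots,n\}$, and let $x$ be the last column of $A_{UU}^{-1}$, extended by zeros. Then $x_U>0$ and $Ax=e_n+a_{k,k+1}x_{k+1}e_k$. Hence

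$$|a_{k,k+1}|\,x_{k+1}\,e_k=e_n+\sum_{j>k}x_j(-Ae_j).$$

The cone $\mathcal C_S$ contains $e_n$ and every $-Ae_j$ with $j>k$ and $j\ne r+1$. The remaining vector $-Ae_{r+1}$ lies in $\mathcal C_T$, because $r+1\in T$. □

**Theorem 2.2.** *Every irreducible tridiagonal M-matrix satisfies $\mu(A)=n(n+1)/2$.*

*Proof.* Take a correct program, and a point $q^0>0$ near which all of its functions are linear. Say that a function $F$ *detects* an interval $S$ if $F$ is linear on $\mathcal C_S$ with a gradient different from $\nabla F(q^0)$. By Lemma 1.2(i), if a combination detects $S$, then so does one of the $v_j$ occurring in it.

For $i\in S$, the output $Y_i$ vanishes near $q^0$, and by Lemma 1.1 it is a nonzero linear function on $\mathcal C_S$. So some $v_k$ detects $S$. Let $k(S)$ be the least such index.

Put $k=k(S)$. By Lemma 1.2(ii), $v_k$ agrees on $\mathcal C_S$ with $L_k$ or $L_k'$. By minimality, neither of these detects $S$. The gradient $\xi$ of $v_k$ on $\mathcal C_S$ therefore belongs to

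$$\{\nabla L_k(q^0),\ \nabla L_k'(q^0)\}.$$

This set also contains $\nabla v_k(q^0)$, which differs from $\xi$. Thus $\xi$ is determined by $k$.

Suppose that $k(S)=k(T)=k$ with $S\neq T$. By convexity, $v_k(q)\ge\xi^Tq$ for all $q$, and equality holds on a convex cone. That cone contains $\mathcal C_S$ and $\mathcal C_T$, so it contains $\mathbb R^n_+$ by Lemma 2.1. This gives $\nabla v_k(q^0)=\xi$, a contradiction. Hence $S\mapsto k(S)$ is injective, and Theorem 2.1 completes the proof. □

## 3 Lower bounds for dense and sparse matrices

This section gives a counting principle and applies it to generic matrices, to grids and to arbitrary sparsity patterns.

### 3.1 A counting principle

Fix an index $i$ and a family $\mathcal F$ of blocks containing $i$. For any block $S\ni i$, let $u_S\in\mathbb R^n$ be the column of $A_{SS}^{-1}$ indexed by $i$, extended by zeros. Its support is $S$. Define

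$$\sigma(S)=1/(u_S)_i,\qquad h_S=\sigma(S)\,u_S .$$

The number $\sigma(S)>0$ is the last pivot of Gaussian elimination in $A_{SS}$ when $i$ comes last. The vector $h_S$ is the unique vector supported in $S$ with $(h_S)_i=1$ and $(Ah_S)_j=0$ for $j\in S\setminus\{i\}$. It satisfies $(Ah_S)_i=\sigma(S)$.

Let $\Phi$ be the space of functions on $\mathcal F$ of the form $S\mapsto c^Tu_S$ with $c\in\mathbb R^n$. Its dimension is at most $n$, and it contains the constants because $(Au_S)_i=1$. For $F:\mathbb R^n\to\mathbb R$, define

$$\phi_F(S)=\sum_j(e_i-Au_S)_j\,F(e_j)-\sum_j(u_S)_j\,F(-Ae_j).$$

Then $\phi_F\in\Phi$, and $\phi_F$ depends linearly on $F$. Only the points $e_j$ $(j\notin S)$ and $-Ae_j$ $(j\in S)$ can have nonzero coefficients, and they lie in $\mathcal C_S$. Consequently,

$$F(q)=\xi^Tq\ \text{ on }\mathcal C_S\quad\Longrightarrow\quad\phi_F(S)=\xi_i. \tag{3.1}$$

A *marking with loss* $\Lambda$ assigns a set $H(\phi)\subseteq\mathcal F$ to each $\phi\in\Phi$, subject to three conditions.

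- **(M1)** $H(\phi)=\mathcal F$ for constant $\phi$, and $H(\lambda\phi)=H(\phi)$ for all $\phi$ and all $\lambda\ne0$.
- **(M2)** For any $\phi_1,\phi_2,\phi\in\Phi$, at most $\Lambda$ blocks $S\in H(\phi_1)\cap H(\phi_2)$ satisfy both $\phi(S)=\phi_1(S)+\phi_2(S)$ and $S\notin H(\phi)$.
- **(M3)** $H(1/\sigma)=\emptyset$.

The next proof charges each block to a step of the program, in the manner of bottleneck counting [9].

**Proposition 3.1.** *If a marking with loss $\Lambda$ exists, then $|\mathcal F|\le3n\Lambda\,\mu(A)$.*

*Proof.* Take a correct program of length $s=\mu(A)$. For a function $F$ of the program, let

$$X(F)=\{S\in\mathcal F: F\text{ is linear on }\mathcal C_S\text{ and }S\notin H(\phi_F)\},$$

and let $X_k=\bigcup_{j\le k}X(v_j)$, with $X_0=\emptyset$.

Let $L$ be a combination of $v_1,\dots,v_k$. Modulo constants, $\Phi$ has dimension at most $n-1$. So $\phi_L$ is a constant plus nonzero multiples of at most $n-1$ functions $\phi_{v_j}$ with $\lambda_j>0$. By Lemma 1.2(i) and (M1), a block in $X(L)\setminus X_k$ is marked for each of these summands, but not for their sum. Adding the summands one at a time and applying (M2), we get

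$$|X(L)\setminus X_k|\le(n-1)\Lambda. \tag{3.2}$$

Now let $S\in X(v_{k+1})\setminus X_k$. By Lemma 1.2(ii), $v_{k+1}$ agrees on $\mathcal C_S$ with some $L\in\{L_{k+1},L'_{k+1}\}$. Then $\phi_{v_{k+1}}(S)=\phi_L(S)$, and either $S\in X(L)$ or $S\in H(\phi_L)$. For each choice of $L$, the first case covers at most $(n-1)\Lambda$ blocks by (3.2). The second covers at most $\Lambda$ blocks, by (M2) with $\phi_2=0$. Hence $|X_s|\le2sn\Lambda$.

Lemma 1.1 and (3.1) give $\phi_{Y_i}=-1/\sigma$, so $X(Y_i)=\mathcal F$ by (M1) and (M3). Applying (3.2) to $Y_i$ yields $|\mathcal F|\le(2s+1)n\Lambda\le3sn\Lambda$. □

### 3.2 Generic Z-matrices

Call $A$ *generic* if its $n^2$ entries are algebraically independent over $\mathbb Q$. The matrices that are not generic form a Lebesgue null set.

**Lemma 3.1.** *If $A$ is generic, then $\sigma$ is injective on $\mathcal F$, and each $\phi\in\Phi$ has at most $n$ values that it takes more than once.*

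*Proof.* Let $a^T$ be row $i$ of $A$, and let $\mathbb F$ be the field generated by the entries of the other rows. The vectors $h_S$ are distinct and lie in $\mathbb F^n$. The entries of $a$ are algebraically independent over $\mathbb F$, so the numbers $\sigma(S)=a^Th_S$ are distinct.

In characteristic zero, a derivation of a field extends to every larger field [14, Chapter VIII]. Extend the partial derivatives of $\mathbb F(a_1,\dots,a_n)$ to derivations $D_1,\dots,D_n$ of $\mathbb R$. They vanish on $\mathbb F$ and satisfy $D_ka=e_k$. Write $\phi(S)=c^Tu_S$, and let $E$ be the $n\times n$ matrix with entries $E_{kl}=D_kc_l$.

If $\phi(S)=\lambda$, then $(c-\lambda a)^Th_S=0$. Apply $D_k$, divide by $\sigma(S)$, and use $a^Tu_S=1$. The result is

$$(Eu_S)_k-\lambda(u_S)_k=D_k\lambda,\qquad k=1,\dots,n.$$

If also $\phi(T)=\lambda$ with $T\ne S$, subtraction gives

$$E(u_S-u_T)=\lambda(u_S-u_T).$$

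Since $u_S\ne u_T$, every repeated value is an eigenvalue of $E$. □

**Theorem 3.1.** *Every generic Z-matrix with positive diagonal satisfies*

$$\frac{\tau(A)}{3n^4}\le\mu(A)\le\tau(A).$$

*Every generic M-matrix satisfies $2^n/(6n^3)\le\mu(A)\le2^n-1$.*

*Proof.* Choose an index $i$ that lies in at least $\tau(A)/n$ blocks, and let $\mathcal F$ consist of all blocks containing $i$. For an M-matrix, $|\mathcal F|=2^{n-1}$. It suffices to prove $|\mathcal F|\le3n^3\mu(A)$, and we may assume $|\mathcal F|\ge2$.

Let $H(\phi)$ be the set of blocks at which $\phi$ takes a repeated value. Condition (M1) is clear, and (M3) follows from Lemma 3.1. For a block counted in (M2), $\phi(S)$ is the sum of a repeated value of $\phi_1$ and a repeated value of $\phi_2$. There are at most $n^2$ such sums. Since $S\notin H(\phi)$, the value $\phi(S)$ determines $S$. Thus the loss is at most $n^2$, and Proposition 3.1 applies. □

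### 3.3 Sparse matrices with arbitrary coefficients

When $i$ separates the blocks into two parts, genericity can be replaced by a count of distinct pivots.

**Proposition 3.2.** *Let $\mathcal P$ and $\mathcal R$ be families of blocks containing $i$. Suppose that, for all $P\in\mathcal P$ and $R\in\mathcal R$, the set $P\cup R$ is a block, $P\cap R=\{i\}$, and no edge joins $P\setminus\{i\}$ to $R\setminus\{i\}$. If $\sigma$ takes at least $N$ values on each family, then*

$$\mu(A)\ge\frac{\sqrt N}{45n}.$$

*Proof.* We may assume that $N\ge2$ is an integer, that each family has exactly $N$ members, and that $\sigma$ is injective on each. Let $\mathcal F$ consist of the $N^2$ unions $P\cup R$. We view $\phi\in\Phi$ as a table with rows $P$ and columns $R$. Put $K=\lceil\sqrt{2N}\rceil$, so that $2\le K\le N$. Let $H(\phi)$ be the set of positions whose value occurs at least $K$ times in its row and at least $K$ times in its column. Then (M1) holds.

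The characterization of $h_S$ gives

$$h_{P\cup R}=h_P+h_R-e_i,\qquad \sigma(P\cup R)=\sigma(P)+\sigma(R)-a_{ii}.$$

In particular, $1/\sigma$ has no repetition in a row, which proves (M3). Moreover, if $\phi(S)=c^Tu_S$, then $\phi(P\cup R)$ is the abscissa of the unique intersection of the lines

$$\ell_P(x)=c^Th_P-\sigma(P)x,\qquad \ell'_R(x)=c_i-c^Th_R+(\sigma(R)-a_{ii})x.$$

Within each family the slopes are distinct. Call a point *rich* if it lies on at least $K$ lines of each family. A position is marked exactly when its two lines meet at a rich point.

Two points lie on at most one common line. So $K$ rich points would meet at least $K^2-\binom K2>N$ of the lines $\ell_P$, which is impossible. There are therefore at most $K-1<\sqrt{2N}$ rich points. Let $r_\phi(P)$ be the number of them on $\ell_P$. Counting ordered pairs of rich points gives $\sum_Pr_\phi(P)(r_\phi(P)-1)\le2N$. Since $r^2\le1+2r(r-1)$, we obtain

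$$\sum_Pr_\phi(P)^2\le5N. \tag{3.3}$$

Consider the positions counted in (M2). In row $P$, their $\phi$-values lie in a set of at most $r_{\phi_1}(P)\,r_{\phi_2}(P)$ numbers. By (3.3) and the Cauchy–Schwarz inequality, those whose $\phi$-value occurs fewer than $K$ times in its row number at most

$$(K-1)\sum_Pr_{\phi_1}(P)\,r_{\phi_2}(P)\le5N\sqrt{2N}.$$

The same bound holds for columns. The loss is thus at most $15N^{3/2}$, and Proposition 3.1 gives $N^2\le45nN^{3/2}\mu(A)$. □

To produce many pivots, we show that a finite set cannot be nearly invariant under a translation both before and after an inversion. The proof uses Tits's device of choosing a suitable absolute value [17]. Much more general uniform results for linear groups are in [5].

**Lemma 3.2.** *Let $Z\subset\mathbb C$ be finite, let $\psi$ be a Möbius transformation that is finite on $Z\cup\{\infty\}$, and let $\alpha,\alpha'\ne0$. Then one of the sets $Z\cup(Z+\alpha)$ and $\psi(Z)\cup(\psi(Z)+\alpha')$ has at least $\frac{21}{20}|Z|$ elements.*

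*Proof.* Write $\psi(z)=p'+\kappa/(z-p)$, and choose $\rho$ with $\rho^2=\alpha\kappa/\alpha'$. Use the coordinate $(z-p)/\rho$ in the domain and $\rho(w-p')/\kappa$ in the range. We may then assume that $\psi(z)=1/z$, $0\notin Z$ and $\alpha'=\alpha$.

Let $\mathbb E$ be the field generated by $\alpha$ and $Z$. We claim that there are an absolute value on $\mathbb E$ and a positive integer $k\le5$ such that the sets

$$U=\{z\in\mathbb E:|z|\le1\},\qquad U+k\alpha,\qquad U-k\alpha$$

are pairwise disjoint.

If $2\alpha$ is not an algebraic integer, some non-Archimedean absolute value on $\mathbb Q(\alpha)$ has $|2\alpha|>1$. For transcendental $\alpha$, take the one given by the degree. It extends to the finitely generated field $\mathbb E$. Since $|\alpha|\ge|2\alpha|>1$, we can take $k=1$.

If $2\alpha$ is an algebraic integer, its norm is a nonzero integer, so it has a conjugate of modulus at least one. Extend the corresponding embedding to $\mathbb E\to\mathbb C$. In the resulting absolute value $|5\alpha|>2$, and we can take $k=5$. This proves the claim.

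Let $d=|(Z+\alpha)\setminus Z|$, and define $d'$ likewise for $\psi(Z)$. Each of the sets $Z\pm k\alpha$ has at most $kd$ elements outside $Z$. Counting $Z$ in the three disjoint sets, and then doing the same for $\psi(Z)$, gives

$$|Z|\ge3|Z\cap U|-10d,\qquad |Z|\ge3|\psi(Z)\cap U|-10d'.$$

For each $z\in Z$, at least one of $z$ and $1/z$ lies in $U$. Adding the inequalities therefore yields $d+d'\ge|Z|/10$. □

A *comb* is a tree formed from a path, the spine, by attaching pendant vertices, the teeth, to distinct spine vertices.

**Theorem 3.2.** *If some block of $A$ induces a comb with at least $4p+1$ teeth, where $p$ is a positive integer, then*

$$\mu(A)\ge\frac{(21/20)^{p/2}}{45n}.$$

*Proof.* Keep $4p+1$ teeth, and let $i$ be the spine vertex of the middle one. Let $\mathcal P$ consist of the part of the spine from one end up to $i$, together with any subset of the $2p$ teeth before $i$. Define $\mathcal R$ in the same way on the other side. By Proposition 3.2 and symmetry, it suffices to show that $\sigma$ takes at least $(21/20)^p$ values on $\mathcal P$.

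Number this part of the spine $1,\dots,i$. If $j<i$ carries a tooth $j'$, put $\alpha_j=a_{jj'}a_{j'j}/a_{j'j'}>0$, and let $x_j\in\{0,1\}$ indicate whether the tooth is chosen. For all other $j$, put $x_j\alpha_j=0$. Eliminating the chosen teeth and then the spine gives the positive pivots

$$\sigma_1=a_{11}-x_1\alpha_1,\qquad \sigma_j=a_{jj}-\frac{a_{j,j-1}a_{j-1,j}}{\sigma_{j-1}}-x_j\alpha_j, \tag{3.4}$$

and $\sigma(P)=\sigma_i$. For fixed $x_j$, each step is a Möbius transformation. So the number of possible pivots never decreases along the spine.

Let $j<l$ carry consecutive teeth, and let $\psi$ be the map from $\sigma_j$ to $\sigma_l$ when $x_l=0$. It is finite at every attainable $\sigma_j$. It is also finite at $\infty$, where its value is the last pivot of the path $j+1,\dots,l$.

Let $Z$ be the set of values of $\sigma_j$ with $x_j=0$. The values of $\sigma_l$ include both

$$\psi\big(Z\cup(Z-\alpha_j)\big)\qquad\text{and}\qquad\psi(Z)\cup(\psi(Z)-\alpha_l).$$

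By Lemma 3.2, there are at least $\frac{21}{20}|Z|$ of them. Applying this to the $p$ disjoint consecutive pairs of teeth finishes the proof. □

**Corollary 3.1.** *Let $A$ be any M-matrix whose graph is the $m\times m$ grid, and let $n=m^2$. Then*

$$(21/20)^{\,n/48-O(\sqrt n)}\le\mu(A)<2^n,$$

*where the implied constant is absolute.*

*Proof.* Take the rows $r=1,4,7,\dots$ with $r<m$, and join consecutive ones alternately through the last and the first column. This gives an induced path. For each of these rows, add the vertices $(r+1,j)$ with $j$ odd and $3\le j\le m-2$. The result is an induced comb with $n/6-O(\sqrt n)$ teeth. Apply Theorems 3.2 and 2.1. □

### 3.4 Arbitrary sparsity patterns

For a graph $G$, let $\tau(G)$ be the number of its nonempty connected vertex sets. Every M-matrix with graph $G$ has $\tau(A)=\tau(G)$. Two lemmas reduce the problem to trees.

**Lemma 3.3.** *If M-matrices $A^{(r)}$ converge to an M-matrix $A$ and $\mu(A^{(r)})\le s$ for all $r$, then $\mu(A)\le s$.*

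*Proof.* For an M-matrix, $y_i(q)$ is the maximum of $0$ and the numbers $-(A_{SS}^{-1}q_S)_i$ over all sets $S\ni i$. So the solution maps converge pointwise, and their components are bounded by $\Gamma\|q\|$ for a common $\Gamma\ge1$.

In each program, subtract from every $v_k$ a linear minorant and rescale it. Adjust the later combinations accordingly, and delete any $v_k$ that becomes zero. The program remains monotone, and now $v_k\ge0$ and $\max_{\|q\|=1}v_k=1$.

Every combination in the program is then at most $\Gamma\|q\|$. In the notation of (1.4), this forces $\|b\|\le\Gamma$ and $\lambda_j\le2\Gamma$. Along a subsequence the length is constant and all coefficients converge. The limit is a correct program for $A$. □

**Lemma 3.4.** *Let $G$ be connected with $n\ge3$ vertices, and let $\theta$ be the maximum of $\tau(G_0)$ over its spanning trees $G_0$. Then $\tau(G)\le2\theta^{11}$.*

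*Proof.* Let $\ell$ be the largest number of leaves of a tree in $G$. Every such tree extends to a spanning tree with at least as many leaves. Deleting arbitrary sets of leaves shows that $2^\ell\le\theta$. Also $n\le\theta$.

A connected graph with at least two vertices, $r$ of which have degree different from two, has a spanning tree with at least $(r-2)/4+2$ leaves [2]. So the set $W$ of vertices of degree at least three satisfies $|W|\le4\ell$. If $W$ is empty, then $G$ is a path or a cycle, and $\tau(G)\le n^2$.

Otherwise the components of $G-W$ are paths, which we call threads. A minimal tree containing $W$ meets at most $|W|-1$ threads. Every other thread supplies a leaf that can be attached to this tree. Hence there are at most $5\ell$ threads.

At most $n^2$ connected sets avoid $W$. For any other connected set $S$, define its core as $S\cap W$ together with the threads contained in $S$. The core is connected, and there are at most $2^{9\ell}\le\theta^9$ cores.

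Fix a core, and let $m_1,m_2,\dots$ be the orders of the threads that are adjacent to it but not contained in it. The set $S$ meets each of them in at most two end segments, so at most $\prod_j(m_j+1)^2$ sets have this core. Attaching these threads as pendant paths to a spanning tree of the core shows that $\prod_j(m_j+1)\le\theta$. Therefore $\tau(G)\le n^2+\theta^{11}\le2\theta^{11}$. □

**Theorem 3.3.** *There is an absolute constant $c>0$ such that every connected graph $G$ is the graph of a symmetric M-matrix $A$ with*

$$\tau(G)^c\le\mu(A)\le\tau(G).$$

*Proof.* By Theorem 2.2 we may assume $n\ge3$. Let $G_0$ attain $\theta$ in Lemma 3.4. Root it at a vertex that lies in $\nu\ge\theta/n$ subtrees. Let $\nu_j$ be the number of subtrees whose top vertex is $j$. Then $\nu_j=\prod_k(\nu_k+1)$, the product being over the children $k$ of $j$.

Choose a deepest vertex $i$ with $\nu_i\ge\nu^{1/3}$. Choose a minimal set of its children for which the product of the numbers $\nu_k+1$ is at least $\nu^{1/3}$. Among the subtrees containing $i$, let $\mathcal P$ consist of those whose other vertices lie in the chosen branches, and $\mathcal R$ of those that avoid these branches. By minimality,

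$$\nu^{1/3}\le|\mathcal P|\le2\nu^{2/3}.$$

Exactly $|\mathcal P||\mathcal R|$ subtrees contain $i$. A subtree that contains the root but not $i$ becomes a member of $\mathcal R$ when the path to $i$ is added, and this map is at most $n$-to-one. Hence $\nu\le(|\mathcal P|+n)|\mathcal R|$. Both families thus have at least $\nu^{1/3}/(n+2)$ members.

Let $A^0$ have the entry $-1$ on the edges of $G_0$, zero in the other off-diagonal positions, and diagonal entries larger than $n$. For a subtree $S\ni i$, the derivative of $1/\sigma(S)$ with respect to the $j$th diagonal entry is $-(u_S)_j^2$. This is nonzero exactly when $j\in S$. Different subtrees therefore give different rational functions of the diagonal, and we can choose the diagonal so that $\sigma$ is injective.

Put $s=\mu(A^0)$. Proposition 3.2 and the inequality $s\ge n\ge3$ give

$$\theta\le n(n+2)^3(45ns)^6\le s^{43}.$$

So $\tau(G)\le s^{474}$ by Lemma 3.4. Finally, place $-\varepsilon$ on the remaining edges of $G$. For small $\varepsilon>0$ this gives a symmetric M-matrix $A$ with graph $G$, and $\mu(A)\ge s$ by Lemma 3.3. □

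## 4 Examples

The first two examples apply the bounds to familiar discretizations. The third shows that Theorem 3.1 needs a hypothesis on the entries.

**Example 4.1.** The parabolic Signorini problem in [16, Example 4.1] has $A=\operatorname{tridiag}(-1,4,-1)$. For the largest order used there, $n=399$, Theorem 2.2 gives $\mu(A)=79800$. A projected Gauss–Seidel or Brennan–Schwartz sweep contains $n$ maxima. So no monotone program made of fewer than $200$ such sweeps is exact for all $q$, however its coefficients are chosen.

**Example 4.2.** Let $A$ be any M-matrix whose graph is a square grid. Consider a block relaxation that solves subproblems exactly, on index sets fixed in advance. In (2.1) the coefficients of $-q$ are nonnegative, so a subproblem of order $r$ can be replaced by a monotone program of length less than $2^r$. By Corollary 3.1, a method whose subproblems have order $o(n)$ needs $2^{\Omega(n)}$ of them to be exact for all $q$. This includes line relaxation.

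**Example 4.3.** Let $A=(n+1)I-\mathbf 1\mathbf 1^T$, so that $\tau(A)=2^n-1$. With $z=\sum_jy_j$, problem (1.2) reads $(n+1)y_j=\max\{0,z-q_j\}$. Summing over $j$ gives

$$z=\max_{0\le k\le n}\frac{T_{k,n}}{n+1-k},$$

where $T_{k,j}$ is the sum of the $k$ largest numbers among $-q_1,\dots,-q_j$. The functions $T_{0,j}$ and $T_{j,j}$ are linear, and

$$T_{k,j}=\max\{T_{k,j-1},\,T_{k-1,j-1}-q_j\},\qquad 0<k<j.$$

Hence $\mu(A)\le\binom n2+2n$. Special coefficients can thus make a dense problem easy. By Corollary 3.1, they cannot do so on a square grid.

## 5 Concluding remarks

The principal M-submatrices that characterize the least element solution also bound the cost of evaluating it by a fixed monotone program. One maximum for each irreducible one suffices. This count is exact for irreducible tridiagonal M-matrices and correct within a polynomial factor for generic dense Z-matrices. It is correct up to a fixed power for the worst M-matrix on any connected graph. The constants in Section 3 were not optimized.

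The lower bounds concern exact evaluation by monotone programs. They do not restrict approximate evaluation, nor programs with negative coefficients on computed values, such as over-relaxation. We do not know whether $\mu(A)\ge\tau(A)/n^{O(1)}$ holds for almost every matrix with a prescribed sparse graph. Nor do we know whether a bound $\mu(A)\ge\tau(A)^c$ holds for all M-matrices of bounded degree.
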